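# How Many Edges Do the Shortest Paths for All Flows Use?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a directed graph whose edges carry a cost and a capacity, the cheapest path between two vertices depends on the size of the unsplittable flow to be sent. We ask how many edges are needed to hold a cheapest path for every flow between one fixed pair of vertices. Suppose the graph has $n$ vertices, no parallel edges, at most $t$ capacity values and integer costs between $0$ and $c$, and let $p=\min\{t,cn\}$. We show that the worst-case answer is

$$\widetilde\Theta\left(\min\left\{n^2,\; np,\; n\sqrt{p\log 2c}\right\}\right),$$

where only powers of $\log n$ are hidden. For unit costs and $t\ge n$ this is $\widetilde\Theta(n^{3/2})$. The same bound is tight for $p$ shortest paths with arbitrary ends and arbitrary flows, and for positive costs it holds however ties are broken. The proof builds slowly changing random vertex orders in which every shortest path travels only $O(n\log^4 n)$ positions in expectation.

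**1998 ACM Subject Classification** F.2.2 Nonnumerical Algorithms and Problems, G.2.2 Graph Theory

**Keywords and phrases** shortest paths for all flows, distance preserver, integer costs, low-diameter decomposition

## 1 Introduction

A railway sells tickets from station $s$ to station $z$ to parties that will not split up. A small party can take the cheapest connection, while a large one must avoid trains with few free seats. If the railway wants to quote the best connection for every party size, how much of its network must it keep on file?

Let $G=(V,E)$ be a directed graph on $n\ge2$ vertices without loops or parallel edges. Each edge has a positive capacity and an integer cost in $[0,c]$, where $c\ge1$ is an integer. We call $G$ a *network*. It is *undirected* if every edge has an opposite edge with the same cost and capacity. A path can carry flow $f$ if all its capacities are at least $f$. The Pareto optimal combinations $(d,f)$ of cost and flow over the paths from $s$ to $z$ are the *df-pairs*.

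Shinn and Takaoka [16] and Takaoka [18] gave algorithms for computing the df-pairs. The analysis in [18] rests on the fact that, with $t$ capacity values, a destination has at most $p=\min\{t,cn\}$ of them. We count the edges behind these pairs. That is, we look for a smallest subgraph that has the same df-pairs from $s$ to $z$ as $G$.

▶ **Example 1.** Take vertices $0,\dots,12$, with $s=0$, $z=12$ and unit costs. Put in the path $0,4,8,12$ with capacity 1, the path $0,3,6,9,12$ with capacity 2, and the path $0,2,4,\dots,12$ with capacity 3. The df-pairs are $(3,1)$, $(4,2)$ and $(6,3)$. Each is realized by only one path, so all 13 edges are needed, although the paths meet repeatedly.

Keeping one path for each df-pair gives the trivial bound $\min\{np,n^2\}$. We know of no earlier improvement, even for unit costs. With logarithms to base 2, define

$$\Phi(n,p,c)=\min\left\{n^2,\; np,\; n\sqrt{p\log 2c}\right\}.$$

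We prove that the worst-case number of edges lies between $\Omega(\Phi/\sqrt{\log n})$ and $O(\Phi\log^3 n)$, for all $t$ and $c$. The lower bound holds already for undirected networks. Some special cases follow.

| Costs | Capacity values | Edges for one pair |
|---|---|---|
| unit | unrestricted | $\widetilde\Theta(n^{3/2})$ |
| at most $c\le n$ | unrestricted | $\widetilde\Theta(\sqrt c\,n^{3/2})$ |
| at most $c=n^{O(1)}$ | $t\le\min\{cn,n^2\}$ | $\widetilde\Theta(n\sqrt t)$ |
| unbounded | $t\le n$ | $\Theta(nt)$ |

The upper bound comes from a statement about all pairs at once. For every $r\ge1$ there is a set of $\widetilde O(n^2\log(2c)/r)$ edges that contains all but $r$ edges of every shortest path, between any two vertices and for any flow. If zero costs occur, this applies to the shortest paths with the fewest edges.

For a single flow value, our subgraphs are the *distance preservers* of Coppersmith and Elkin [9], who showed that $O(n\sqrt p)$ edges preserve the distances of $p$ pairs. Their proof chooses the paths so that no two of them meet, separate and meet again. Example 1 shows that this is impossible across flows, and applying their theorem to each flow separately gives only the trivial bound. Our result says that, for polynomially bounded costs, their bound nevertheless survives up to logarithmic factors, and becomes tight. For comparison, $n$ pairs with one flow and positive real costs were recently shown to need only $o(n^{3/2})$ edges [20]. Thus one pair with all flows can require more edges than $n$ pairs with one flow ever do.

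Three other results are close to ours. Bodwin, Hoppenworth and Trabelsi [8] show that online *reachability* preservers for $p$ pairs need at most $O(n\sqrt p)$ edges, and sometimes $\Omega(n^{2/3}p^{2/3})$. Varadarajan and Venkataraman [19] bound the number of long shortest paths that can be removed one after another from a digraph, which corresponds to unit costs and edge-disjoint paths in our setting. Subgraphs that miss few edges of a short path were introduced, for a single graph, by Kogan and Parter [13].

Our method descends from the approximate topological orders of Bernstein, Probst Gutenberg and Wulff-Nilsen [6]. Such an order serves one distance scale and contracts clusters of small diameter, which suffices for approximate distances. We must count every edge of an exact shortest path, so we combine all scales and contract nothing. Hierarchies of directed decompositions have been used for a single graph in [1, 11]. Our additional step is to rearrange the hierarchy so that it changes little from flow to flow, and so that the distance a path travels in it does not depend on the number of scales.

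Section 2 treats two easy cases. Section 3 prepares the decomposition for one scale. Section 4, the core of the paper, builds the vertex orders, and Section 5 derives the upper bound. Section 6 gives the matching lower bound. Section 7 presents a by-product on edge relaxations, and Section 8 lists what remains open.

## 2 Two easy cases

Let $f_1<\dots<f_t$ be the capacity values, and let $G_j$ consist of the edges of capacity at least $f_j$. Then $G_1\supseteq\dots\supseteq G_t$.

▶ **Definition 2.** A *route* in $G_j$ is a shortest path in $G_j$ between any two vertices. If $G$ has an edge of cost zero, we also require that it have the fewest edges among those shortest paths. A route of $G$ is a route in some $G_j$.

Some rule for zero costs is necessary, because in a complete graph of zero-cost edges every path is shortest. The arguments in the next lemma are standard.

▶ **Lemma 3.** *If $G$ is acyclic, or undirected with unit costs, then any $p$ routes together use $O(n\sqrt p)$ edges.*

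**Proof.** Let $\Delta=\lceil\sqrt p\,\rceil$. In the acyclic case, fix a topological order. At most $n\Delta$ edges advance by at most $\Delta$ positions, and a path has at most $n/\Delta$ other edges.

In the undirected case, add the routes to their union in decreasing order of flow. When a route in $G_j$ is added, the current union lies in $G_j$, so each vertex has at most three neighbours on the route. Hence at most $3n/\Delta$ vertices of the route have current degree at least $\Delta$, and at most $6n/\Delta$ of its edges touch them. Over the whole process, $O(n\Delta)$ edges are added between vertices of degree below $\Delta$. ◀

We shall extend the first argument to all networks. A general network has no topological order, and its substitute will have to change with the flow.

The following conventions hold in Sections 3–5. If zero costs occur, replace each cost $x$ by $nx+1$. In either case the costs are now positive, the routes are exactly the shortest paths, and all finite distances are below $cn^2$. Let

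$$d_j(u,v)=\min\{\mathrm{dist}_{G_j}(u,v),\,cn^2\},\qquad K=\lceil\log(cn^2)\rceil+1.$$

We use only three properties.

1. Each $d_j$ satisfies the triangle inequality, $d_j(u,u)=0$, and $1\le d_j(u,v)<2^K$ for $u\ne v$.
2. $d_1\le d_2\le\dots\le d_t$.
3. If a route in $G_j$ passes $x$ and later $y$, the values of $d_j$ on the edges between them sum to $d_j(x,y)$.

## 3 Ordered partitions shared by all flows

An *ordered partition* is a list of disjoint nonempty sets, called parts, whose union is $V$. A pair $(u,v)$ is *reversed* if the part of $v$ comes strictly before the part of $u$.

Fix $R\ge1$. Algorithm 1 computes ordered partitions $\mathcal L_1,\dots,\mathcal L_t$. It is directed ball carving as in [5, 6], with the truncated exponential radii of Bartal [2]. We give the proof because we need this exact form. Let $\lambda=2\ln n/R$. A *random radius* is drawn from $[0,R/2)$ with density $\lambda e^{-\lambda\rho}/(1-1/n)$. The choice in line 3 is made by any fixed rule.

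**Algorithm 1**

```
1.  L = (V)
2.  for j = 1 to t do begin
3.    while some part X contains x, y with d_j(x,y) ≥ R do begin
4.      draw a fresh random radius ρ
5.      if |{v ∈ X : d_j(x,v) < R/2}| ≤ |X|/2 then
6.        Y = {v ∈ X : d_j(x,v) ≤ ρ}; replace X by (X−Y, Y)  // out-ball last
7.      else
8.        Y = {v ∈ X : d_j(v,y) ≤ ρ}; replace X by (Y, X−Y)  // in-ball first
9.    end
10.   L_j = L
11. end
```

The sets $\{v:d_j(x,v)<R/2\}$ and $\{v:d_j(v,y)<R/2\}$ are disjoint, so $1\le|Y|\le|X|/2$ in both branches. Consequently there are at most $n-1$ splits in the entire run, and each vertex belongs to $Y$ at most $\log n$ times. Two vertices in one part of $\mathcal L_j$ are at $d_j$-distance less than $R$ in both directions. Once two vertices are separated, their order never changes.

▶ **Lemma 4.** *Let $\alpha=2\ln n\,(2\log n+1)$. For all $j,u,v$, the probability that $(u,v)$ is reversed in $\mathcal L_j$ is at most $\alpha\, d_j(u,v)/R$.*

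**Proof.** Put $\delta=d_j(u,v)$. The density of $\rho$ is decreasing, and its value at $a\in[0,R/2)$ is $\lambda(\Pr[\rho\ge a]+\frac1{n-1})$. Hence, for all $a\ge0$,

$$\Pr[a\le\rho<a+\delta]\le\lambda\delta\left(\Pr[\rho\ge a]+\tfrac1{n-1}\right).$$

The pair can become reversed in $\mathcal L_j$ only at a split, in some round $i\le j$, of a part containing both $u$ and $v$. By property 2, $d_i(u,v)\le\delta$.

In line 6, reversal means $u\in Y$ and $v\notin Y$, which forces $a\le\rho<a+\delta$ for $a=d_i(x,u)$. In line 8 it means $v\in Y$ and $u\notin Y$, which forces the same for $a=d_i(v,y)$. So, conditioned on the history, a split in a round $i\le j$ reverses the pair with probability at most

$$\lambda\delta\left(\Pr[u\in Y]+\Pr[v\in Y]+\tfrac1{n-1}\right).$$

Summing over the at most $n-1$ splits and taking expectations gives at most $\lambda\delta(2\log n+1)$. ◀

## 4 Vertex orders for all flows

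Run Algorithm 1 with $R=2^k$ for each $k=0,\dots,K$, and call the results $\mathcal L_{j,k}$. By property 1, $\mathcal L_{j,0}$ consists of singletons and $\mathcal L_{j,K}=(V)$.

The *level-$k$ cluster* $C_{j,k}(x)$ is the intersection of the parts containing $x$ in $\mathcal L_{j,k},\dots,\mathcal L_{j,K}$. For fixed $j$ the clusters form a tree, with root $V$ at level $K$ and the vertices as leaves at level 0. The children of a level-$(k+1)$ cluster lie in distinct parts of $\mathcal L_{j,k}$, and we order them as those parts are ordered. This orders the clusters on every level. We call it the *plain order*.

▶ **Definition 5.** The *rank* of a nonempty set $X$ is $\lfloor\log|X|\rfloor$. A child cluster is *heavy* if it has the same rank as its parent, and *light* otherwise. Starting from the plain order, move every heavy child in front of its siblings. Let $\pi_j(x)\in\{1,\dots,n\}$ be the resulting position of the leaf $x$.

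Two disjoint subsets of $X$ cannot both have the rank of $X$, so a cluster has at most one heavy child. The distinction between heavy and light children is borrowed from Sleator and Tarjan [17].

The purpose of the rearrangement is as follows. In the plain order, a route with geometrically growing edge costs might jump across the same large cluster at every scale. When heavy children stand first, a vertex is charged only at the scales where its own cluster is light.

We first show that the orders change slowly. Say that $x$ *moves* at step $j<t$ if $C_{j,k}(x)$ and $C_{j+1,k}(x)$ have different ranks for some $k$. Clusters only shrink as $j$ grows, and the root is fixed. So each vertex moves at most $K\log n$ times.

▶ **Lemma 6.** *If neither $x$ nor $y$ moves at step $j$, they have the same relative order in $\pi_j$ and $\pi_{j+1}$.*

**Proof.** Let $k$ be the highest level with $C_{j,k}(x)\ne C_{j,k}(y)$, and let $C$ be the common parent of these two clusters. Both $C_{j+1,k+1}(x)$ and $C_{j+1,k+1}(y)$ are subsets of $C$ with the rank of $C$. They therefore intersect, and so they are equal.

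The vertices $x$ and $y$ lie in different parts of $\mathcal L_{j,k}$, hence in different parts of $\mathcal L_{j+1,k}$ in the same order. Thus in both trees their level-$k$ clusters are siblings, with the same plain order. The ranks of these siblings and of their parent are unchanged, so each sibling is heavy in both trees or in neither. ◀

▶ **Lemma 7.** *For every integer $\Delta\ge1$ and every outcome of the random choices, at most $4n\Delta K\log n$ unordered pairs $\{u,v\}$ satisfy $\min_j|\pi_j(u)-\pi_j(v)|\le\Delta$.*

**Proof.** Call two elements of a list close if their positions differ by at most $\Delta$. The list $\pi_1$ has at most $n\Delta$ close pairs. By Lemma 6, we can turn $\pi_j$ into $\pi_{j+1}$ by deleting the moving vertices one at a time and then inserting them one at a time. A deletion creates at most $\Delta$ close pairs and an insertion at most $2\Delta$. The total is at most $n\Delta+3\Delta\cdot nK\log n$. ◀

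Next we show that routes behave in these orders almost as paths do in a topological order. The bound does not involve $c$.

▶ **Lemma 8.** *There is $\beta=O(\log^4n)$ such that, for every $j$ and every route $P$ in $G_j$,*

$$\mathbb E\sum_{(u,v)\in P}|\pi_j(u)-\pi_j(v)|\le\beta n.$$

**Proof.** We drop the index $j$. For $S\subseteq V$, let $\partial S$ be the number of edges of $P$ with exactly one end in $S$. Then $\partial(S\cup S')\le\partial S+\partial S'$ and $\partial S<n$. The sum in the lemma equals

$$\sum_{x\in V}\partial\{y:\pi(y)<\pi(x)\}.$$

Fix $x$. For $0\le k<K$, let $S_k$ be the union of the siblings of $C_k(x)$ that precede it after the rearrangement. The set $\{y:\pi(y)<\pi(x)\}$ is the union of the $S_k$. So it suffices to prove $\sum_k\mathbb E\,\partial S_k=O(\log^4n)$.

For each integer $k$, define

$$D(y)=\max\{d(x,y),d(y,x)\},\qquad B_k=\{y:D(y)<2^k\}.$$

These sets are not random, and $C_k(x)\subseteq B_k$.

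*A bound for each level.* Let $P_k$ be the portion of $P$ from its first to its last vertex in $B_{k+1}$, or the empty path if there is no such vertex. By properties 1 and 3, its length is less than $2^{k+2}$. Let $b_k$ count the edges of $P_k$ that are reversed in some $\mathcal L_{k'}$ with $k'\ge k$. Since $P_k$ is not random, Lemma 4 gives

$$\mathbb E\,b_k\le\sum_{k'\ge k}\alpha\,2^{k+2}/2^{k'}\le8\alpha.$$

Let $J\subseteq C_{k+1}(x)$ be a union of level-$k$ clusters that are consecutive in the plain order. Whenever $P$ leaves $J$ and later returns, this excursion contains an edge from a level-$k$ cluster to an earlier one in the plain order. That edge lies on $P_k$, since $J\subseteq B_{k+1}$. It is reversed in $\mathcal L_{k'}$, where $k'\ge k$ is the highest level at which its ends are in different clusters. Hence $P$ meets $J$ in at most $1+b_k$ maximal runs, and $\partial J\le2(1+b_k)$.

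The set $S_k$ is empty if $C_k(x)$ is heavy. Otherwise it is the union of at most two such sets $J$: the heavy sibling, and the union of the siblings before $C_k(x)$ in the plain order. Therefore $\partial S_k\le4(1+b_k)$, and

$$\mathbb E\,\partial S_k\le4(1+8\alpha).\tag{1}$$

*Growing levels.* Let $h=\lceil2\log n\rceil$. Call level $k$ *growing* if $B_{k-h}$ has smaller rank than $B_{k+1}$. There are at most $\log n$ integers $i$ for which $B_i$ has smaller rank than $B_{i+1}$, and every growing $k$ lies in $[i,i+h]$ for one of them. So at most $(h+1)\log n$ levels are growing. By (1) they contribute $O(\log^4n)$ in total.

*The other levels.* Suppose $k$ is not growing. If $B_{k-h}\subseteq C_k(x)$, then all four sets in

$$B_{k-h}\subseteq C_k(x)\subseteq C_{k+1}(x)\subseteq B_{k+1}$$

have the same rank. In that case $C_k(x)$ is heavy and $S_k$ is empty.

Thus $S_k\neq\emptyset$ requires some $y\ne x$ with $D(y)<2^{k-h}$ and $y\notin C_k(x)$. The last condition means that $(x,y)$ or $(y,x)$ is reversed in some $\mathcal L_{k'}$ with $k'\ge k$. By Lemma 4 this has probability at most $4\alpha D(y)/2^k$. For fixed $y$, the sum of these bounds over all $k$ with $D(y)<2^{k-h}$ is at most $8\alpha2^{-h}\le8\alpha/n^2$.

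Summing over $y$, the expected number of non-growing levels with $S_k\ne\emptyset$ is at most $8\alpha/n$. Each has $\partial S_k<n$, so together they contribute at most $8\alpha$. ◀

## 5 The upper bound

Lemma 8 concerns one route at a time, and there may be exponentially many routes. Averaging gives a single object that serves them all.

▶ **Theorem 9.** *Every network with integer costs in $[0,c]$ has a function $\mathrm{span}:E\to[1,n]$ with the following properties.*

*(a) The spans on any route sum to at most $\beta n=O(n\log^4n)$.*

*(b) For every $\Delta>0$, at most $32n\Delta K\log n$ edges have span at most $\Delta$, where $K=O(\log(cn))$.*

**Proof.** Define

$$\mathrm{span}(u,v)=\mathbb E\,\min_j|\pi_j(u)-\pi_j(v)|.$$

Part (a) follows from Lemma 8.

For (b) we may assume $\Delta\ge1$. By Markov's inequality, an edge of span at most $\Delta$ satisfies $\min_j|\pi_j(u)-\pi_j(v)|\le\lfloor2\Delta\rfloor$ with probability at least $1/2$. By Lemma 7, at most $16n\Delta K\log n$ ordered pairs satisfy this inequality in any outcome. Taking expectations proves (b). ◀

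▶ **Theorem 10.** *Let $G$ be a network with integer costs in $[0,c]$ and any number of capacity values.*

*(a) For every $r>0$ there is a set $H$ of $O(n^2\log(cn)\log^5n\,/\,r)$ edges such that every route has at most $r$ edges outside $H$.*

*(b) Any $p$ routes together use $O(n\sqrt{p\log(cn)}\,\log^{5/2}n)$ edges, and hence $O(\Phi(n,p,c)\log^3n)$ edges.*

**Proof.** For (a), let $H$ consist of the edges of span at most $\beta n/r$ and apply Theorem 9.

For (b), the routes use at most $|H|+pr$ edges. Choose $r=n\sqrt{\log(cn)\log^5n/p}$. The last claim follows from $\log(cn)\le\log(2c)\log n$ and the trivial bounds $np$ and $n^2$. ◀

## 6 A matching lower bound

We first build a network, the *ladder*, that enlarges Example 1. Ordering lines by slope is a familiar device in lower bounds for preservers [8, 9, 12]. Selecting one pair at a time through edges attached to a long path goes back to Roditty and Zwick [14]; see also [7, 15]. Our ladder has no layers, so a line with a longer step has fewer edges. This is what makes unit costs sufficient.

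Take integers $q\ge1$, $N\ge6q$ and $1\le b\le q$. The ladder is undirected and has three kinds of edges.

**Lines.** The *core* vertices are $0,\dots,N-1$. For each *step* $\sigma\in\{q+1,\dots,2q\}$ and each $a\in\{0,\dots,q-1\}$ there is a *line*

$$a,\ a+\sigma,\ \dots,\ a+\ell\sigma,\qquad \ell=\lfloor(N-1-a)/\sigma\rfloor.$$

Its *index* is $i=2q(2q-\sigma)+a$, so $0\le i<2q^2$. Its edges have cost 1 and capacity $i+1$.

**Spines.** There are two further disjoint paths $s=s_0,s_1,\dots,s_y$ and $z=z_0,z_1,\dots,z_y$, where $y=1+\lfloor6q^2/b\rfloor$. Their edges have cost $b$ and the largest capacity of any line.

**Ramps.** For the line of index $i$, let $y_i=1+\lfloor3i/b\rfloor$. Join its first vertex to $s_{y_i}$ and its last vertex to $z_{y_i}$, by edges of cost $1+(3i\bmod b)$ and capacity $i+1$.

Every line starts in $[0,q-1]$ and ends in $[N-2q,N-1]$, so it has at least $(N-3q)/(2q)\ge N/(4q)$ edges. Lines of equal step are vertex-disjoint. Lines of different steps are edge-disjoint, and their indices differ by more than $q\ge b$, so their ramps meet different spine vertices. Thus there are no parallel edges.

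The ladder has $q^2$ capacity values and costs in $[1,b]$. It has $2y\le14q^2/b$ spine vertices besides $s$ and $z$.

Let $Q_i$ be the path from $s$ to $z$ that follows the first spine, the line of index $i$ with its two ramps, and the second spine. Its cost is $2A_i+\ell\le16q^2+N$, where $A_i=b+1+3i$.

▶ **Lemma 11.** *$Q_i$ is the unique shortest path from $s$ to $z$ for flow $i+1$.*

**Proof.** Let the line of index $i$ have step $\sigma$ and $\ell$ edges. The lines and ramps that can carry the flow have index at least $i$, so these lines have step at most $\sigma$.

Let $Q$ be a simple path from $s$ to $z$ that can carry the flow. Let its first and last ramps have indices $i'\ge i$ and $i''\ge i$. Then

$$\mathrm{cost}(Q)=A_{i'}+A_{i''}+\mathrm{cost}(Q'),$$

where $Q'$ is the part between these ramps.

The path $Q'$ consists of core edges and excursions through a spine. A core edge advances at most $\sigma$ positions. An excursion costs at least 2 and advances fewer than $2q<2\sigma$ positions. So if $Q'$ advances $L$ positions in total, then $\mathrm{cost}(Q')\ge L/\sigma$, with equality only if all its edges are forward core edges of step $\sigma$.

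If $i'=i''=i$, then $L=\ell\sigma$, so $Q$ either equals $Q_i$ or costs more. Otherwise $A_{i'}+A_{i''}\ge2A_i+3$, while $L>N-3q>(\ell-3)\sigma$. Again $Q$ costs more than $Q_i$. ◀

To obtain the dependence on $\log c$, we place several ladders with very different costs on the same core. Let

$$g_0=\max\left\{1,\left\lfloor\frac{\log c}{2\log n}\right\rfloor\right\}=\Omega\!\left(\frac{\log2c}{\log n}\right).$$

▶ **Lemma 12.** *Let $g,q$ be positive integers with $g\le g_0$ and $gq\le n/100$.*

*(a) There is an undirected network with $n$ vertices, $gq^2$ capacity values and integer costs in $[1,c]$ that contains $gq^2$ edge-disjoint paths of at least $n/(16q)$ edges each. Each of these is the unique shortest path between its ends for some flow.*

*(b) If also $gq^2\le cn/100$, the network can be chosen with two vertices $s,z$ such that each of these paths lies on the unique shortest path from $s$ to $z$ for some flow.*

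**Proof.** Let $M$ be the largest power of two with $Mq\le n/2$. Put $N=Mq$ and $b=\min\{c,q\}$. Then $N>n/4$ and $M>25g$. In particular $N\ge6q$, and every line has at least $n/(16q)$ edges.

Take $g$ copies of the ladder, numbered $\gamma=1,\dots,g$. They share $s$ and $z$, and otherwise have separate spines. They also share the core, as follows. For $0\le\xi<M$ and $0\le\eta<q$, identify core vertex $\xi q+\eta$ of copy $\gamma$ with

$$\big((2\gamma-1)\xi\bmod M,\ \eta\big).$$

This is a bijection for each copy, because $2\gamma-1$ is odd.

A core edge changes $\xi$ by 1 or 2. In copy $\gamma$ it therefore changes the first coordinate by $\pm(2\gamma-1)$ or $\pm2(2\gamma-1)$ modulo $M$. The $2g$ numbers $2\gamma-1$ and $2(2\gamma-1)$ are distinct and lie strictly between 0 and $M/2$. So no two copies join the same pair of vertices.

In copy $\gamma$, multiply the costs by $n^{2(\gamma-1)}$ and add $2q^2(\gamma-1)$ to the capacities. All costs are at most $bn^{2(g-1)}\le c$, since either $g=1$ or $n^{2g}\le c$.

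Consider the flow that belongs to a path $Q_i$ of copy $\gamma$. No edge of an earlier copy can carry it. Every edge of a later copy costs at least $n^{2\gamma}$, which exceeds the cost of $Q_i$ because $16q^2+N<n^2$. By Lemma 11, $Q_i$ is still the unique shortest path from $s$ to $z$. Its line is therefore the unique shortest path between the ends of the line.

For (a), delete the spines and ramps, leaving $N\le n$ vertices. For (b), keep them. We have $gq^2/b=\max\{gq,\,gq^2/c\}\le n/100$, so there are at most $n/2+2+14n/100\le n$ vertices. In both cases, pad with isolated vertices. ◀

We can now answer the question of the introduction.

▶ **Theorem 13.** *Let $n\ge100$, $t\ge1$, $c\ge1$ and $p=\min\{t,cn\}$. Consider networks with $n$ vertices, at most $t$ capacity values and integer costs in $[0,c]$.*

*(a) For any two vertices $s,z$ of such a network, some subgraph with $O(\Phi(n,p,c)\log^3n)$ edges has the same df-pairs from $s$ to $z$.*

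*(b) For some such network, which is undirected and has positive costs, and for some $s,z$, every subgraph with this property has*

$$\Omega\big(\min\{n^2,\ np,\ n\sqrt{pg_0}\}\big)=\Omega\big(\Phi(n,p,c)/\sqrt{\log n}\big)$$

*edges.*

**Proof.** (a) Distinct df-pairs have distinct flows and distinct costs, and the costs lie in $[0,c(n-1)]$. So there are at most $p$ of them, as observed in [18]. Take one route for each and apply Theorem 10(b).

(b) Put $p'=\min\{t,\lfloor cn/100\rfloor\}=\Omega(p)$, and let

$$g=\min\{g_0,\ p',\ \lfloor n/100\rfloor\},\qquad q=\left\lfloor\min\left\{\sqrt{p'/g},\ \frac n{100g}\right\}\right\rfloor.$$

Then $g,q\ge1$, $gq\le n/100$ and $gq^2\le p'$, so Lemma 12(b) applies. A subgraph with the same df-pairs has the same distance from $s$ to $z$ for every flow. It must therefore contain all the lines, which have at least $gqn/16$ edges in total.

If $g=g_0$, then $gq\ge\frac12\min\{\sqrt{p'g_0},\,n/100\}$. Otherwise $gq\ge g=\Omega(\min\{p,n\})$. ◀

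Taking $c=n^{2n}$ gives the last row of the table in Section 1. For undirected networks with unit costs, Lemma 3 and Theorem 13(b) give $\Theta(n\sqrt{\min\{t,n\}})$ with no logarithmic gap.

▶ **Corollary 14.** *Let $n\ge100$. Up to powers of $\log n$, the bound $\Phi(n,p,c)$ of Theorem 10(b) is optimal for all $p$ and $c$. For integers $1\le r\le n/100$, so is the bound $\min\{n^2,\,n^2\log(2c)/r\}$ given by Theorem 10(a).*

**Proof.** For the first claim, repeat the calculation above with $p'=p$, using Lemma 12(a).

For the second, apply Lemma 12(a) with $q=\lfloor n/(100r)\rfloor$ and $g=\min\{g_0,r\}$. Each line has more than $2r$ edges, so $H$ contains at least half of the edges of each line. This gives $gqn/32=\Omega(\min\{n^2,\,g_0n^2/r\})$ edges. ◀

The lower bound does not depend on storing the paths as a subgraph.

▶ **Corollary 15.** *In the setting of Theorem 13 with $n\ge200$, any encoding from which a shortest path from $s$ to $z$ can be reported for every flow, without access to the network, needs $\Omega(\Phi(n,p,c)/\sqrt{\log n})$ bits in the worst case.*

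**Proof.** Take the network of Theorem 13(b) on $\lfloor n/2\rfloor$ vertices, and replace every core vertex by two twins. Let each line choose one twin at each of its vertices, and attach its edges and ramps to the chosen twins.

Merging the twins is a bijection on edges that preserves costs and capacities. Hence the modified paths $Q_i$ are still unique shortest paths. The encoding determines all the choices, and there is at least one binary choice for each edge of each line. ◀

## 7 One relaxation list for all flows

The algorithm of [18] lets all flows share one priority queue. Theorem 9 shows that all flows and all sources can also share one short list of edge relaxations. As in [3, 6], we scan an edge at a frequency inversely proportional to its span.

▶ **Corollary 16.** *For every network with integer costs in $[0,c]$ there is a list of $O(n^2\log(cn)\log^6n)$ edges, with repetitions, that contains every route as a subsequence.*

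**Proof.** Let $w(e)$ be the least power of two that is at least $\mathrm{span}(e)$. For $i=1,\dots,T$, where $T=\lceil2\beta n\rceil$, round $i$ lists all edges $e$ such that $w(e)$ divides $i$.

After any round, $e$ appears again within $w(e)<2\,\mathrm{span}(e)$ rounds. By Theorem 9(a), the edges of a route can thus be found in order within $T$ rounds. By Theorem 9(b), the edges with a given value of $w$ contribute at most $32nKT\log n$ entries, and there are $O(\log n)$ such values. ◀

Given any source and any flow $f$, one pass over this list computes the exact distances, if we relax the edges of capacity at least $f$ and skip the others. The list depends on the network. Some dependence is necessary: a list that must work for all costs on the complete graph has length $\Omega(n^3)$, even for one source and one flow [10].

## 8 Concluding remarks

The cost bound $c$ enters the answer in two ways. While $c$ is small, it limits the number of df-pairs to $cn$. Once $c$ exceeds $n$, it matters only through the number of cost scales, and contributes the factor $\sqrt{\log c}$ up to powers of $\log n$. In particular, for $t=n^{\Omega(1)}$ and $t\le n$, the trivial bound $nt$ can be reached only with costs of $n^{\Omega(1)}$ bits.

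The subgraph of Theorem 13(a) can be computed by any algorithm that returns a route for each df-pair, since the orders are used only in the analysis. Theorem 9, Theorem 10(a) and Corollary 16 are existence statements. We have not shown how to construct their objects in nearly linear time.

Two extremal questions remain. We do not know whether the logarithmic factors are needed for directed graphs with unit costs. For one source and $k$ destinations, Theorem 10 gives the upper bound $\widetilde O(n\sqrt{k\min\{t,cn\}\log2c})$, and we have not determined when this is tight.
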